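\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\eps}{\varepsilon}

\title{Slow cooling and exact memory in the variational free energy landscape
of a high-dimensional Gaussian potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We follow a minimum of the variational free energy of Fyodorov, Sommers and
Williams while the temperature is slowly changed. The potential is smooth,
stationary, isotropic and Gaussian in $N$ dimensions, with parabolic
confinement $0<\mu<\mu_{cr}$. The minimum is tracked by a gradient flow,
started above the de Almeida--Thouless line, whose noise is a power of the
cooling rate. We let $N\to\infty$ first and then send the rate to zero. We
prove that below the line the tracked point is marginally stable and has the
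lowest energy accessible to Lipschitz algorithms, and that two runs in the same
potential separate exactly at the line. In a cooling followed by a reheating,
the points visited at temperatures $T,T'$ below the line are at squared distance
$N|T-T'|/\mu$ to leading order, independently of the covariance. Thus, on the
scale $\sqrt N$, reheating retraces the random path taken on cooling.
\end{abstract}

A rugged function of many variables looks simpler once it is averaged over a
Gaussian cloud. Following a minimum of the averaged function while the cloud
shrinks is an old optimisation strategy, used in computer vision, molecular
modelling and machine learning \cite{homotopy}. A similar picture, in which
valleys split on cooling and merge on heating, is a traditional explanation of
the memory that spin glasses show in temperature cycles \cite{memory,CK}. Both
ideas are hard to justify mathematically when there are exponentially many minima.

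A convenient testing ground is a particle in $\mathbb R^N$ with energy
\begin{equation}\label{model}
H(x)=\frac\mu2|x|^2+V(x),\qquad
\E\,V(x)V(y)=Nf\Big(\frac{|x-y|^2}{2N}\Big),
\end{equation}
where $V$ is a centred Gaussian field. Throughout we assume
\begin{equation}\label{ass}
f(v)=\int_0^\infty e^{-uv}\,\nu(du),\qquad 0<\mu<\mu_{cr}=\sqrt{f''(0)},
\end{equation}
where $\nu$ is a finite measure on $(0,\infty)$ with all moments finite. This
is the general form of a smooth decaying covariance admissible in every
dimension. We put $\zeta=-f'$ and $g=\sqrt{f''}$. The function $g$ is
log-convex, has $g'<0$ and tends to zero.

The statics and the aging dynamics of this model have long been studied by
physicists' methods \cite{toy}. Fyodorov, Sommers and Williams \cite{FSW}
counted its stationary points. They also bounded its free energy at temperature
$T$ by a variational functional which, up to a term independent of $m$, is
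\begin{equation}\label{Hv}
H_v(m)=\frac\mu2|m|^2+V_v(m),\qquad V_v=e^{v\Delta/2}V,\qquad v=T/\mu .
\end{equation}
They found that the mean number of minima of $H_v$ is exponentially large
precisely for $v<v_*$, where $g(v_*)=\mu$, and noticed that $v=v_*$ is the
de Almeida--Thouless (AT) line.

Here we ask which of these minima is selected on cooling, and whether it finds
its way back on reheating. Fix a Lipschitz protocol $v:[0,1]\to[0,\infty)$ with
$v(0)>v_*$, fix $a\ge1$, and let
\begin{equation}\label{sde}
dm_t=-\eps^{-1}\nabla H_{v(t)}(m_t)\,dt+\sigma\,dB_t,\qquad
\sigma=\eps^a,\qquad m_0=0,
\end{equation}
where $B$ is a Brownian motion independent of $V$. Thus $\eps$ is the cooling
rate. The temperature enters only through (\ref{Hv}), and the weak noise serves
to dislodge the point from saddles. The answer involves the mean Hessian
eigenvalue $s_v(x)=\Delta H_v(x)/N$ and the functions
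\begin{equation}\label{eq}
\begin{gathered}
\kappa=\max(\mu,g),\qquad
e(v)=-\frac12\int_v^\infty\Big(\kappa-\mu+\frac{g^2}{\kappa}\Big)du,\\
q(v)=\int_v^\infty\min\Big(1,\frac{g^2}{\mu^2}\Big)du,\qquad
\Psi(v)=v+\frac{\zeta(v)}{\mu^2}.
\end{gathered}
\end{equation}
Note that $\Psi$ is strictly convex with minimum at $v_*$, and that
$v+q(v)=\Psi(v\vee v_*)$. Write $X\simeq X_0$ if, for every sufficiently small
fixed $\eps$, the probability of $|X-X_0|\le C\eps^\gamma$ tends to one as
$N\to\infty$. Here $\gamma>0$ is an absolute constant, and $C$ depends only on
$f$, $\mu$, $a$ and the protocol. Under the assumptions above we prove three
statements.

\medskip\noindent
{\bf (A)} {\it For $t\in(0,1]$ and $v=v(t)$,}
\begin{equation}\label{A}
H_v(m_t)/N\simeq e(v),\qquad |m_t|^2/N\simeq q(v),\qquad
|\nabla H_v(m_t)|^2/N\simeq0 .
\end{equation}
{\it If $v\le v_*$ then $s_v(m_t)\simeq2g(v)$, so the semicircle of Hessian
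eigenvalues has its lower edge at zero. No algorithm whose output has norm
$O(\sqrt N)$ and is an $O(1)$-Lipschitz function of the white noise generating
$V$ achieves $\E H_v/N$ asymptotically below $e(v)$.}

\medskip\noindent
{\bf (B)} {\it Let $0<t_1<t_2\le1$ and $v_i=v(t_i)$. If
$\max_{[t_1,t_2]}v=v_1\vee v_2\le v_*$, then}
\begin{equation}\label{B}
|m_{t_1}-m_{t_2}|^2/N\simeq|v_1-v_2| .
\end{equation}
{\it If $v_1\vee v_2\ge v_*$, then $|m_{t_1}-m_{t_2}|^2/N\simeq2w-v_1-v_2$,
where $w\ge v_*$ solves}
\begin{equation}\label{Bhot}
2\Psi(w)=\Psi(v_1\vee v_*)+\Psi(v_2\vee v_*).
\end{equation}

\noindent
{\bf (C)} {\it If $m'$ solves (\ref{sde}) with the same $V$ and an independent
Brownian motion, then for $t\in(0,1]$}
\begin{equation}\label{C}
|m_t-m'_t|^2/N\simeq2\,(v_*-v(t))_+ .
\end{equation}

For a cooling followed by a reheating, (B) covers every pair of positive times
and gives distance zero whenever the two temperatures agree. By (C) the path
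below the AT line is chosen by the noise. By (B) it is nevertheless retraced.

We first derive a sum rule which bounds the energy from below and forces
points near the bound to be almost ultrametric. We then use the heat equation
to show that $m_t$ stays within a power of $\eps$ of the bound, in both
directions of temperature change. An error of this size survives the
$O(\ln(1/\eps))$ uses of the ultrametric inequality needed to join two times.

\bigskip
We begin with some properties of the landscape. Represent
$V_v(x)=W(\phi_v(x))$, where $W$ is white noise on a Hilbert space with scalar
product $(\cdot,\cdot)$. We let $W$ also contain $B$ and any other Gaussian
randomness in use. With $b=|x-y|^2/2N$ and $\lambda=1+u(v+v')/N$,
\begin{equation}\label{cov}
\frac1N\E\,V_v(x)V_{v'}(y)=\int\lambda^{-N/2}e^{-ub/\lambda}\nu(du)
\longrightarrow f\Big(b+\frac{v+v'}2\Big),
\end{equation}
uniformly and with all derivatives. All levels $v,v'$ lie in a fixed bounded
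interval. At a given point $\nabla V_v$ is independent of $(V_v,\nabla^2V_v)$,
and up to factors $1+o(1)$,
\begin{equation}\label{local}
\begin{gathered}
\E\,\partial_iV_v\,\partial_jV_v=\zeta\delta_{ij},\qquad
\E\,V_v\Delta V_v=-N\zeta,\qquad
\E\,\partial_i\Delta V_v\,\partial_jV_v=-g^2\delta_{ij},\\
\E\,\partial_{ij}V_v\,\partial_{kl}V_v
=\frac{g^2}N(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\end{gathered}
\end{equation}
For $j\le2$, $k\le3$, and simultaneously for all $x$ and $v$, we have
\begin{equation}\label{K}
\|\nabla^k\Delta^jV_v(x)\|_\op\le KN^{1-k/2}\sqrt{\ln(2+|x|^2/N)},\qquad
\mathbb P(K>C+y)\le Ce^{-cNy^2}.
\end{equation}
Indeed, contract the tensor with $k$ unit vectors and divide by $N^{1-k/2}$.
The resulting Gaussian process has variance $O(1/N)$, and its canonical metric
is at most $CN^{-1/2}$ times the Euclidean distance in $x/\sqrt N$, $v$ and the
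unit vectors. The Dudley and Borell inequalities on the balls
$|x|\le2^n\sqrt N$ give (\ref{K}).

By (\ref{local}), $\nabla^2H_v(x)-s_v(x)I$ is the traceless part of a GOE
matrix. The eigenvalue distribution of such a matrix is within any fixed
bounded-Lipschitz distance of the semicircle law, except with probability
$e^{-cN^2}$ \cite{GZ}. A net of $e^{O(N)}$ points and (\ref{K}) therefore give a
\emph{uniform semicircle law}. With probability tending to one, at all points
of a ball of radius $C\sqrt N$ the eigenvalue distribution of $\nabla^2H_v(x)$
is asymptotically the semicircle on $[s_v(x)-2g(v),\,s_v(x)+2g(v)]$.

Let $D$ denote the Malliavin derivative with respect to $W$. Call a random
vector $x=x(W)$ \emph{stable} if each moment of $|x|/\sqrt N$ and of
$\|Dx\|_\op$ is bounded in $N$. The outputs of the algorithms in (A) are
stable. So is $m_t$, uniformly in $t$. To see this, put
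$\rho=\sup_t|m_t|/\sqrt N$ and $\beta=\sup_t|B_t|/\sqrt N$. Variation of
constants in (\ref{sde}) gives
$\rho\le\mu^{-1}K\sqrt{\ln(2+\rho^2)}+2\beta$, so that
$\rho\le C(1+K^2+\beta)$ uniformly in $\eps\le1$. The linearised equation gives
\[
\|Dm_t\|_\op\le C\eps^{-1}\exp\big(\eps^{-1}K\sqrt{\ln(2+\rho^2)}\big),
\]
whose moments are bounded in $N$ by the tail estimate in (\ref{K}).

For random vectors we use the notation
\[
\langle x,y\rangle=\frac1N\E\,x\cdot y,\qquad \|x\|^2=\langle x,x\rangle,\qquad
\bar H_v(x)=\frac1N\E H_v(x),\qquad \bar s_v(x)=\E\,s_v(x).
\]
If $x,y$ are stable, the Gaussian Poincar\'e inequality and (\ref{K}) show that
$x\cdot y/N$, $H_v(x)/N$, $|\nabla H_v(x)|^2/N$ and $s_v(x)$ have variance
$O(1/N)$. It is therefore enough to prove (A)--(C) in expectation. For the same
reason a stable point with $\|x\|\le C$ may be treated as lying in a fixed ball
with $K\le C$, since the complementary event contributes $o(1)$ to our averages.
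From now on we omit terms that vanish as $N\to\infty$ at fixed $\eps$. The
constants $C,c$, and those in $O(\cdot)$, may depend on a bound for $\|x\|$.
They never depend on $\eps$ or on the bounds for $Dx$. Errors in vector
identities are measured in $\|\cdot\|$.

\bigskip
Our first task is the sum rule. Let $x$ be stable and attach to it a level $v$.
Define its cavity field $G=G^x$ by $G_i=D^*(\partial_i\phi_v(x))$, where $D^*$
is the adjoint of $D$. Gaussian integration by parts in each coefficient of an
orthonormal expansion of $W$ gives
$\E V_v(x)=\sum_i\E(\partial_i\phi_v(x),Dx_i)$. Hence
\begin{equation}\label{ibp}
\bar H_v(x)=\frac\mu2\|x\|^2+\langle x,G\rangle .
\end{equation}
Regard $W$ as the value at $p=1$ of a cylindrical Brownian motion with
filtration $\mathcal F_p$, and write $x_p=\E[x|\mathcal F_p]$. Then
$\langle x_p,y_p\rangle=\langle x^{(1)},y^{(2)}\rangle$, where the superscripts
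denote evaluation on two copies of $W$ with correlation $p$. For a second
stable point $y$ at level $v'$, put
\begin{equation}\label{w}
w_{xy}(p)=\frac{v+v'+\|x^{(1)}-y^{(2)}\|^2}2
=\frac{v+\|x\|^2+v'+\|y\|^2}2-\langle x_p,y_p\rangle .
\end{equation}
We claim that, uniformly in $p$,
\begin{equation}\label{GG}
\langle G^x_p,G^y_p\rangle=p\,\zeta(w_{xy}(p))+o(1).
\end{equation}
The covariance formula $\E\,D^*U\,D^*U'=\E(U,U')+\E\,\tr(DU\,DU')$
\cite[\S1.3]{Nualart}, applied on the joint space of the two copies, shows that
$N\langle G^x_p,G^y_p\rangle$ equals
\[
p\,\E\sum_i\big(\partial_i\phi_v(x^{(1)}),\partial_i\phi_{v'}(y^{(2)})\big)
+p^2\,\E\sum_{ijk}\big(\partial_{ij}\phi_v(x^{(1)}),Dy_k^{(2)}\big)
\big(\partial_{ik}\phi_{v'}(y^{(2)}),Dx_j^{(1)}\big).
\]
The first term is $Np\,\zeta(w_{xy})+o(N)$, by (\ref{cov}) and concentration of
the distance. For the second, (\ref{local}) shows that the operator
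$\sum_{ij}\partial_{ij}\phi_v\otimes\partial_{ij}\phi_v$ has one eigenvalue
$O(1)$ and that all the others are $O(1/N)$. So
\[
\sum_{ijk}(\partial_{ij}\phi_v,Dy_k)^2
\le C\|Dy\|_\op^2+\frac CN\sum_k(Dy_k,Dy_k)\le C\|Dy\|_\op^2 .
\]
By the Cauchy--Schwarz inequality the second term is bounded in $N$, which
proves (\ref{GG}).

The function $w=w_x=w_{xx}$ is continuous and nonincreasing, with $w(1)=v$.
Introduce
\[
k(p)=k_x(p)=\kappa(w(p)),\qquad Y_p=\int_0^pk(p')\,dx_{p'},\qquad
\pi(u)=\inf\{p:w(p)\le u\}.
\]
Since $d\|x_p\|^2=-dw$ and $G_0=0$, orthogonality of martingale increments and
(\ref{GG}) give
\[
\int_0^1\frac{d\|G_p+Y_p\|^2}{k}
=\int_0^1\frac{d\,[p\,\zeta(w)]}{k}+2\langle x,G\rangle+\int_v^{w(0)}\kappa\,du .
\]
The error in (\ref{GG}) remains $o(1)$ here because $1/k$ is bounded and
monotone. Integrating by parts,
\[
\int_0^1\frac{d\,[p\,\zeta(w)]}k=\frac{\zeta(v)}{\kappa(v)}
+\int_v^\infty\pi\zeta\,d\frac1\kappa,\qquad
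\int_v^\infty\frac{g^2}\kappa\,du=\frac{\zeta(v)}{\kappa(v)}
+\int_v^\infty\zeta\,d\frac1\kappa .
\]
Substituting these in (\ref{ibp}), together with $\|x\|^2=\|x_0\|^2+w(0)-v$,
yields
\begin{equation}\label{sum}
2\big[\bar H_v(x)-e(v)\big]=\mu\|x_0\|^2+\int_0^1\frac{d\|G_p+Y_p\|^2}k
+\int_v^\infty(1-\pi)\,\zeta\,d\frac1\kappa+\int_{w(0)}^\infty(\kappa-\mu)\,du .
\end{equation}
Every term on the right is nonnegative. Thus, for every stable $x$, every $v$
and every $\mu>0$,
\begin{equation}\label{lower}
\bar H_v(x)\ge e(v),
\end{equation}
which is the last assertion of (A).

Call a stable point \emph{$\alpha$-optimal} at level $v$ if $\|x\|\le C$ and
$\bar H_v(x)\le e(v)+\alpha$, where $\alpha>0$ is small and independent of $N$.
Such a point satisfies
\begin{equation}\label{one}
\|x\|^2=q(v)+O(\sqrt\alpha),\qquad \|\nabla H_v(x)\|^2\le C\alpha,\qquad
\bar s_v(x)\ge2g(v)-C\sqrt\alpha\ \text{ if }v\le v_* .
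\end{equation}
For the first relation, use (\ref{lower}) with $\mu\pm\sqrt\alpha$ in place of
$\mu$, noting that $2\partial_\mu e=q$ is locally Lipschitz in $\mu$. For the
second, use it for the stable point $x-c\nabla H_v(x)$. For the third, use it at
level $v+\sqrt\alpha$, noting that $\partial_vH_v=N(s_v-\mu)/2$ and that
$e'=g-\mu/2$ on $[0,v_*]$.

\bigskip
The remainder in (\ref{sum}) also fixes the relative position of two
$\alpha$-optimal points $x,y$, at levels $v,v'$. Its first two terms give
$\|x_0\|\le C\sqrt\alpha$ and $\|G_p+Y_p\|\le C\sqrt\alpha$ for all $p$. Put
$p_0=1-\sqrt\alpha$. We have $1-\pi(u)\ge\sqrt\alpha$ for $u\ge w_x(p_0)$, and
$\zeta\cdot(1/\kappa)'\ge c$ on $(0,v_*)$. The third term therefore gives
\begin{equation}\label{wp0}
w_x(p_0)\ge v_*-C\sqrt\alpha .
\end{equation}
Hence $k=\mu+O(\sqrt\alpha)$ on $[0,p_0]$, and
$G_{p_0}=-\mu x_{p_0}+O(\sqrt\alpha)$. The same holds for $y$. Inserting this
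in (\ref{GG}) and using (\ref{w}) and (\ref{one}), we find
\begin{equation}\label{Psi}
2\Psi(w_{xy}(p_0))=\Psi(v\vee v_*)+\Psi(v'\vee v_*)+O(\sqrt\alpha).
\end{equation}
Moreover,
\begin{equation}\label{d}
w_{xy}=\tfrac12(w_x+w_y)+\theta,\qquad \theta(p)=\tfrac12\|x_p-y_p\|^2,
\end{equation}
where $\theta$ is continuous and nondecreasing. So $w_{xy}(p_0)$ also obeys
(\ref{wp0}). As $\Psi''\ge c$ on bounded sets, $w_{xy}(p_0)$ is within
$C\alpha^{1/4}$ of the root $w\ge v_*$ of (\ref{Bhot}) for the levels $v,v'$.
Taking $y=x$ shows that
\begin{equation}\label{anc}
w_x(p_0)=v\vee v_*+O(\alpha^{1/4}),\qquad
\|x_{p_0}\|^2=q(v\vee v_*)+O(\alpha^{1/4}).
\end{equation}
If $v'\ge v_*$, then $\|y-y_{p_0}\|^2=w_y(p_0)-v'=O(\alpha^{1/4})$. In that case
$w_{xy}(1)=w_{xy}(p_0)+O(\alpha^{1/8})$, that is,
\begin{equation}\label{hot2}
\|x-y\|^2=2w-v-v'+O(\alpha^{1/8}).
\end{equation}

Now let $v,v'\le v_*$. Then $w_x$, $w_y$ and $w_{xy}$ all equal
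$v_*+O(\alpha^{1/4})$ at $p_0$, so $\theta(p_0)=O(\alpha^{1/4})$. Replacing $G$
by $-Y$ in (\ref{GG}) gives, for $p\in[p_0,1]$,
\[
J(p):=\zeta(w_{xy}(p))+\int_0^pk_xk_y\,dw_{xy}=O(\sqrt\alpha).
\]
We have $dJ=\omega\,dw_{xy}$, with $\omega=k_xk_y-f''(w_{xy})$. By
log-convexity of $g$ and (\ref{d}),
\[
\omega\ge g(w_x)g(w_y)-f''(w_{xy})\ge f''(w_{xy}-\theta)-f''(w_{xy})\ge c\,\theta .
\]
The total variation of $\omega$ is at most $C$, because $w_x$, $w_y$ and
$\theta$ are monotone. Let $p_{xy}$ be the first $p\ge p_0$ with
$\theta(p)\ge\alpha^{1/6}$, or $1$ if there is none. For $p\le p_{xy}$ we have
$\|x_p-y_p\|\le C\alpha^{1/12}$. For $p\ge p_{xy}$, integration by parts gives
\[
|w_{xy}(1)-w_{xy}(p)|=\Big|\int_p^1\frac{dJ}\omega\Big|
\le C\alpha^{1/2}\alpha^{-1/3}=C\alpha^{1/6}.
\]
So the two martingales nearly coincide up to $p_{xy}$, and afterwards their
overlap is frozen:
\begin{equation}\label{branch}
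\langle x_p,y_p\rangle=\|x_{p\wedge p_{xy}}\|^2+O(\alpha^{1/12})
=\|y_{p\wedge p_{xy}}\|^2+O(\alpha^{1/12}),\qquad 0\le p\le1 .
\end{equation}
Take a third $\alpha$-optimal point $z$ at a level not exceeding $v_*$, and put
$p=p_{xy}\wedge p_{yz}$. Up to errors $O(\alpha^{1/12})$ we have
$\langle x,z\rangle\ge\langle x_p,z_p\rangle=\|y_p\|^2
=\min(\langle x,y\rangle,\langle y,z\rangle)$. We have obtained
\begin{equation}\label{ultra}
\begin{gathered}
\langle x,z\rangle\ge\min\big(\langle x,y\rangle,\langle y,z\rangle\big)-C\alpha^{1/12},\\
\langle x,y\rangle\le\min\big(\|x\|^2,\|y\|^2\big)+C\alpha^{1/12}.
\end{gathered}
\end{equation}
For a chain $z_0,\dots,z_n$ of $\alpha$-optimal points at levels not exceeding
$v_*$, repeated bisection gives
\begin{equation}\label{chain}
\langle z_0,z_n\rangle\ge\min_j\langle z_j,z_{j+1}\rangle-C\alpha^{1/12}\ln(n+1).
\end{equation}

\bigskip
To apply this to $m_t$ we need two facts about a stable point $x$ with
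$\|x\|\le C$ and $\|\nabla H_v(x)\|\le\eta$, where $\eta>0$ is small. They are
\begin{align}
\bar H_v(x)&\le e(v)+C\eta^{1/12}&&\text{if }v\ge v_*,\label{hot}\\
\bar s_v(x)&\le2g(v)+C\eta^{1/8}&&\text{if }v\le v_*.\label{gap}
\end{align}
In proving them we drop the subscript $v$.

The bound (\ref{hot}) is a softened version of the count in \cite{FSW}. Let
$\Phi(s)$ be the mean of $\ln|s+\lambda|$ over the semicircle on $[-2g,2g]$,
and consider the random measure
\[
M(dy)=(2\pi\eta)^{-N/2}
\exp\Big\{-\frac{|\nabla H(y)|^2}{2\eta}+N\Phi(s(y))\Big\}\,dy .
\]
The function $\Phi$ is $C^1$ and Lipschitz. It has $\Phi''=1/2g^2$ for
$|s|<2g$ and $\Phi''<0$ for $|s|>2g$. Since $g\le\mu$, at $s_0=\mu+g^2/\mu$ we
have $\Phi=\ln\mu+g^2/2\mu^2$ and $\Phi'=1/\mu$. Therefore
\[
\Phi(s)-\frac{(s-\mu)^2}{2g^2}\le\ln\mu-\frac{(s-s_0)^2}{4g^2}.
\]
We now average $M$ using (\ref{local}). The variable $s(y)$ is Gaussian with
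mean $\mu$ and variance $g^2/N$, so its weighted density is at most
$\mu^Ne^{-N(s-s_0)^2/4g^2+o(N)}$. Given $s$, the variable $V/N$ is Gaussian
with mean $-\zeta(s-\mu)/g^2$ and variance $O(1/N)$. The average of the
gradient factor, multiplied by $\mu^N$, is the centred Gaussian density in $y$
with variance $(\zeta+\eta)/\mu^2$ per coordinate. Since $e=-\zeta/2\mu$, we
obtain for $0<\delta\le1$
\begin{equation}\label{EM}
\E\,M\{y:H(y)/N>e+C\eta+\delta\}\le e^{-c\delta^2N+o(N)} .
\end{equation}

On the other hand, $|\nabla H(x)|\le2\eta\sqrt N$ with probability tending to
one. Put $A=\nabla^2H(x)$ and $\vartheta=\eta^{1/6}$, and consider the
ellipsoid of points $y=x+\sqrt\eta\,(A^2+\vartheta^2)^{-1/2}z$ with
$|z|\le\sqrt N$. Its radius is at most $\eta^{1/3}\sqrt N$. By (\ref{K}),
$s$ and $H/N$ vary on it by $O(\eta^{1/3})$, and
$|\nabla H|\le\sqrt{\eta N}(1+C\vartheta)$ there. By the uniform semicircle law
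and the boundedness of the semicircle density, its volume is at least
$(2\pi e\eta)^{N/2}\exp\{-N\Phi(s(x))-C\vartheta N\}$. Its $M$-measure is
therefore at least $e^{-C\vartheta N}$. Markov's inequality and (\ref{EM}),
with $\delta$ a large multiple of $\sqrt\vartheta$, give (\ref{hot}).

For (\ref{gap}), suppose that $\bar s(x)\ge2g+2\delta$ along a subsequence of
$N$, where $\delta=L\eta^{1/8}$ and $L$ is a large constant. Note that
$\delta\le C$. Take $W^{(2)}=pW^{(1)}+hW'$, with $W'$ an independent copy and
$h=\sqrt{1-p^2}\le\sqrt\eta$. Put $z=x^{(2)}-x^{(1)}$ and $\rho=\|z\|$, and let
$A$ be the Hessian of $H^{(1)}$ at $x^{(1)}$. Taylor's formula and (\ref{K})
give
\begin{equation}\label{taylor}
Az=-h\nabla V'(x^{(1)})+O(\eta+\rho^2).
\end{equation}
Let $P$ project on the eigenvalues of $A$ below $\delta$, and let $Q=I-P$. By
the uniform semicircle law, $P$ has rank $o(N)$.

The mean conditional variance of $x^{(2)}$ given $W^{(1)}$, divided by $N$, is
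\[
\|x\|^2-\|x_{p^2}\|^2\ge\|x\|^2-\|x_p\|^2=\rho^2/2 .
\]
The part of this variance in the range of $P$ is $o(1)$ by the Poincar\'e
inequality. The rest is at most $\|Qz\|^2$. Thus (\ref{taylor}) implies
$\rho\le C(\sqrt\eta+\rho^2)/\delta$, uniformly in $h\le\sqrt\eta$. Now $\rho$
is continuous in $h$ and vanishes at $h=0$, while $\sqrt\eta/\delta^2\le L^{-2}$
is small. It follows that $\rho\le C\sqrt\eta/\delta$ throughout. At
$h=\sqrt\eta$ we get
\[
Qz=-hA^{-1}Q\nabla V'(x^{(1)})+O(\eta/\delta^3).
\]

The noise $W'-hW^{(2)}$ is independent of $W^{(2)}$, so
$\E\,\Delta V'(x^{(2)})=hN(\bar s-\mu)$. Also $\E\,\Delta V'(x^{(1)})=0$.
Given $W^{(1)}$, the vector $\nabla\Delta V'(x^{(1)})$ is an isotropic
Gaussian, so $\|P\nabla\Delta V'(x^{(1)})\|=o(1)$. Subtracting the two
expectations and using (\ref{local}), we obtain
\[
h(\bar s-\mu)=\langle\nabla\Delta V'(x^{(1)}),z\rangle+O(\rho^2)
=hg^2\,\frac1N\E\,\tr(A^{-1}Q)+O(\eta/\delta^3).
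\]
The normalised trace is asymptotically $\Phi'(\bar s)\le1/g$. Hence
$\bar s\le\mu+g+C\delta/L^4$. As $\mu\le g$, this is a contradiction for large
$L$, and (\ref{gap}) follows.

\bigskip
We can now control the energy along the trajectory. Write
$E(t)=\bar H_{v(t)}(m_t)$, $\bar s(t)=\bar s_{v(t)}(m_t)$ and
$\eta(t)=\|\nabla H_{v(t)}(m_t)\|$. All three are bounded by $C$. It\^o's
formula and the heat equation give
\begin{equation}\label{balance}
\dot E=-\frac{\eta^2}\eps+\frac{\dot v}2(\bar s-\mu)+\frac{\sigma^2}2\bar s,
\qquad\text{and hence}\qquad \int_0^1\eta^2\,dt\le C\eps .
\end{equation}
If $\bar s=2g$, the middle term is exactly $\frac{d}{dt}e(v(t))$ below the AT
line. On heating we need an upper bound on $\bar s$, which is (\ref{gap}). On
cooling we need the lower bound
\begin{equation}\label{saddle}
\int_0^1\big(2g(v(t))-\bar s(t)\big)_+\,dt\le C\eps^{1/10}.
\end{equation}

To prove it, put $\delta=\eps^{1/10}$, $r=\eps^{1/5}$, $\tau=\eps^{-1/5}$ and
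$\ell=\eps\tau$. Call a time $t\le1-\ell$ bad if
$\bar s(t)\le2g(v(t))-3\delta$. At a bad time, with probability tending to one,
the eigenvalues of $A=\nabla^2H_{v(t)}(m_t)$ below $-2\delta$ span a space $S$
of dimension at least $c\delta^{3/2}N$. We claim that, with probability tending
to one, the trajectory then leaves the ball of radius $r\sqrt N$ about $m_t$
before time $t+\ell$.

Condition on $V$, on the past, and on all the future noise except the component
$\xi\in S$ of $\sigma(B_{t+\eps}-B_t)$. Suppose that two values of $\xi$,
differing by $h$, both keep the trajectory in the ball. In the fast time
$u\in[0,\tau]$, the difference $y$ of the two trajectories obeys
\[
\dot y=-(A+R(u))\,y+h\,\mathbf 1_{u\le1},\qquad y(0)=0,\qquad \|R(u)\|_\op\le Cr .
\]
Thus $y(1)$ is within $Cr|h|$ of $\int_0^1e^{-Au}h\,du$, a vector of $S$ of
length at least $|h|$. Put $\hat y=y/|y|$ and $\lambda=-\hat y\cdot A\hat y$.
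Then $|y(1)|\ge|h|/2$ and $\lambda(1)\ge2\delta-Cr$. For $u\ge1$, with
$b=-(A+\lambda)\hat y$,
\[
\dot\lambda=2|b|^2-2b\cdot R\hat y\ge-Cr^2,\qquad
\frac{d}{du}\ln|y|\ge\lambda-Cr .
\]
Since $r+r^2\tau\ll\delta$, the growth rate of $|y|$ stays above $\delta$. As
$|y(\tau)|\le2r\sqrt N$, we get $|h|\le4r\sqrt N e^{-\delta(\tau-1)}$. For
small $\eps$ this is less than $\frac1{10}\sigma\sqrt{\eps\dim S}$. The vector
$\xi$ is Gaussian with variance $\sigma^2\eps$ per coordinate, so a set of such
diameter has probability exponentially small in $N$. This proves the claim.

During the time $\ell$ the noise moves the point by $O(\sigma\sqrt{\ell N})$,
which is much less than $r\sqrt N$. Leaving the ball therefore requires
$\int_t^{t+\ell}|\nabla H|\,dt'\ge\eps r\sqrt N/2$. By the Cauchy--Schwarz
inequality, $\int_t^{t+\ell}\eta^2\,dt'\ge c\eps^2r^2/\ell$ at every bad time.
Integrate this over $t$, using dominated convergence for the omitted $o(1)$
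terms, and compare with (\ref{balance}). The bad times have measure at most
$C\ell^2/(\eps r^2)=C\eps^{1/5}$, which proves (\ref{saddle}).

Suppose now that $v(t)\ge v_*$ and $t\ge\sqrt\eps$. By (\ref{balance}) there is
$t'\in[t-\sqrt\eps,t]$ with $\eta(t')\le C\eps^{1/4}$, and
$E(t)\le E(t')+C\sqrt\eps$. Changing the level from $v(t')$ to $v(t)$ changes
the energy and the gradient at $m_{t'}$ by $O(\sqrt\eps)$. So (\ref{hot}) gives
$E(t)\le e(v(t))+C\eps^{1/48}$.

If instead $v(t)<v_*$, let $t_0$ be the last earlier time with $v(t_0)=v_*$.
Since $v(0)>v_*$, we have $t_0\ge\sqrt\eps$ for small $\eps$. By
(\ref{balance}),
\[
E(t)-e(v(t))\le E(t_0)-e(v_*)+C\int_{t_0}^t|\bar s-2g|\,dt'+C\sigma^2 .
\]
The negative part of $\bar s-2g$ is bounded by (\ref{saddle}). By (\ref{gap})
and H\"older's inequality, the positive part contributes at most
$C\int\eta^{1/8}dt'\le C\eps^{1/16}$. We conclude that for all $t\ge\sqrt\eps$,
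\begin{equation}\label{opt}
m_t\ \text{is $\alpha$-optimal at level $v(t)$, with}\ \alpha=C\eps^{1/48}.
\end{equation}

Statement (A) now follows from (\ref{lower}), (\ref{one}) and (\ref{gap}), and
the second half of (B) from (\ref{hot2}). For the first half, suppose that
$v_{\max}=\max_{[t_1,t_2]}v\le v_*$. Divide $[t_1,t_2]$ into $O(\eps^{-2})$
steps of length at most $\eps^2$. By (\ref{sde}) each step moves $m$ by
$O(\eps)$ in the norm $\|\cdot\|$. By (\ref{one}), neighbouring points therefore
have overlap at least $q(v_{\max})-C\sqrt\alpha$. Then (\ref{chain}) and
(\ref{ultra}) give
\[
q(v_{\max})\le\langle m_{t_1},m_{t_2}\rangle\le q(v_1\vee v_2),
\]
up to errors $O(\alpha^{1/12}\ln(1/\eps))$. Since $q(v)=\Psi(v_*)-v$ below the
AT line, this reads
\begin{equation}\label{two}
|v_1-v_2|\le\|m_{t_1}-m_{t_2}\|^2\le2v_{\max}-v_1-v_2
\end{equation}
with the same accuracy. The two sides agree when $v_{\max}=v_1\vee v_2$, which
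proves (\ref{B}).

\bigskip
It remains to compare two runs. Both satisfy (\ref{opt}), so for $v(t)\ge v_*$
statement (C) follows from (\ref{hot2}). Let $v(t)<v_*$, and put $x=m_t$ and
$y=\E[x|V]$, so that $\langle m_t,m'_t\rangle=\|y\|^2$. By (\ref{branch}) for
the pair $m_t,m_t'$, and by (\ref{anc}), this overlap is at least
$q(v_*)-C\alpha^{1/12}$.

For the opposite bound we use the smoothing effect of the noise. Shifting the
white noise of $V$ in a unit direction changes the drift in (\ref{sde}) by a
vector field of length at most $\sqrt{\zeta(0)}/\eps$. By Girsanov's formula,
the corresponding derivative of $y_i$ is $\E[x_iZ|V]$, where $Z$ is a
stochastic integral with $\E[Z^2|V]\le\zeta(0)/(\eps\sigma)^2$. Hence
$\sum_i\E(Dy_i,Dy_i)\le CN/(\eps\sigma)^2$. Choose $p=1-\eps^3\sigma^2$. The
Wiener chaos expansion of $y$ and the inequality $1-p^n\le n(1-p)$ give
\begin{equation}\label{girs}
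\|y\|^2\le\|y_p\|^2+C\eps\le\|x_p\|^2+C\eps,
\end{equation}
the last step because $y_p$ is the average of $x_p$ over the dynamical noise.

Now take copies $W^{(0)},\dots,W^{(n)}$ with correlations $p^{|i-j|}$, where $n$
is the least integer with $p^n\le p_0=1-\sqrt\alpha$. Then
$\ln(n+1)\le C\ln(1/\eps)$ and $1-p^n\le2\sqrt\alpha$. Since
$\E V_v^{(0)}(x^{(j)})=p^j\,\E V_v(x)$, each $x^{(j)}$ is
$C\sqrt\alpha$-optimal in the single landscape $H_v^{(0)}$. Applying
(\ref{chain}) to these points gives
\[
\|x_p\|^2-C\alpha^{1/24}\ln(1/\eps)\le\langle x^{(0)},x^{(n)}\rangle
=\|x_{p^n}\|^2\le\|x_{p_0}\|^2\le q(v_*)+C\alpha^{1/4}.
\]
Together with (\ref{girs}), this shows that the overlap of the two runs is
$q(v_*)$ up to a power of $\eps$. Their squared distance is thus
$2q(v(t))-2q(v_*)=2(v_*-v(t))$. This proves (C).

\bigskip
Let us compare the end point of a cooling to $T=0$ with the minima that
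dominate the mean count in \cite{FSW}. Those have $|x|^2/N=\zeta(0)/\mu^2$ and
$V/N=V_1=-\zeta(0)(2\mu_{cr}-\mu)/\mu_{cr}^2$. By (A), the cooled point has the
strictly smaller squared radius $q(0)$, and its potential is
\[
e(0)-\frac\mu2q(0)=-\int_0^\infty\min(g,g^2/\mu)\,du\le V_1 .
\]
To check the inequality, write $\zeta(0)=\int g^2du$ and take $g$ as the
integration variable. The function
$\min(1,g/\mu)-g(2\mu_{cr}-\mu)/\mu_{cr}^2$ is first positive and then negative
on $(0,\mu_{cr})$, and its integral is zero. It is weighted by $g/|g'|$, which
is nonincreasing in $g$ by log-convexity. Cooling therefore ends at a strictly
lower energy than these minima. For $f(v)=e^{-v}$, for example,
$e(0)=-2+\frac32\mu-\mu\ln\mu$.

Three limitations should be kept in mind. We do not claim that $e(v)$ is the
global minimum of $H_v/N$. The proof needs some noise, although any fixed power
$\eps^a$ is enough. Finally, if the temperature stays below the AT line but
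rises in between above its values at both $t_1$ and $t_2$, we have only the
bounds (\ref{two}). We expect the upper one to be attained, so that a second
cooling chooses a new branch, but we have not proved this.

The closest rigorous work concerns spherical spin glasses, to which
(\ref{model}) reduces on a sphere. Subag \cite{Subag} constructed an algorithm
that follows the lowest Hessian directions outwards from the centre of the
ball, and Huang and Sellke \cite{HS} identified the optimal energy of Lipschitz
algorithms. Inequality (\ref{lower}) is the Euclidean form of their bound, and
the use of $p$-correlated copies comes from their work. What we needed in
addition is the remainder in (\ref{sum}). Estimates (\ref{hot}) and (\ref{gap})
are quantitative analogues of their results on approximate stationary points in
trivial landscapes \cite{HStriv} and on the inaccessibility of gapped optima
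\cite{HSwell}. The coupling behind (\ref{saddle}) adapts an idea of Jin et al.\
\cite{Jin}, and Sellke \cite{Sellke} used escape from saddles to find the
energy reached by Langevin dynamics in pure models. For mixed models, a
non-rigorous solution of the dynamical equations indicates that plain gradient
flow need not reach the algorithmic threshold \cite{Lang}. Two-time
correlations are known rigorously for the quadratic spherical model \cite{BDG}.
Slow cooling, dynamic ultrametricity and memory in nonlinear mean-field glasses
were described heuristically in \cite{Ioffe,CK}. We know of no earlier proof of
a law such as (\ref{B}) or (\ref{C}).

\begin{thebibliography}{99}
\bibitem{homotopy} A. Blake and A. Zisserman, {\it Visual Reconstruction} (MIT
Press, 1987); L. Piela, J. Kostrowicki and H. A. Scheraga, {\it J. Phys. Chem.}
{\bf 93}, 3339 (1989); E. Hazan, K. Y. Levy and S. Shalev-Shwartz, On graduated
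optimization for stochastic non-convex problems, {\it Proc. ICML} (2016).
\bibitem{memory} J.-P. Bouchaud and D. S. Dean, Aging on Parisi's tree,
arXiv:cond-mat/9410022; K. Jonason et al., {\it Phys. Rev. Lett.} {\bf 81}, 3243
(1998).
\bibitem{CK} L. F. Cugliandolo and J. Kurchan, {\it J. Phys. A} {\bf 27}, 5749
(1994); Mean-field theory of temperature cycling experiments in spin-glasses,
arXiv:cond-mat/9812229.
\bibitem{toy} M. M\'ezard and G. Parisi, {\it J. Phys. I France} {\bf 1}, 809
(1991); A. Engel, {\it Nucl. Phys. B} {\bf 410}, 617 (1993); L. F. Cugliandolo
and P. Le Doussal, {\it Phys. Rev. E} {\bf 53}, 1525 (1996); Y. V. Fyodorov and
H.-J. Sommers, {\it Nucl. Phys. B} {\bf 764}, 128 (2007).
\bibitem{FSW} Y. V. Fyodorov, H.-J. Sommers and I. Williams, The density of
stationary points in a high-dimensional random energy landscape and the onset
of glassy behaviour, arXiv:cond-mat/0611585.
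\bibitem{GZ} A. Guionnet and O. Zeitouni, {\it Electron. Commun. Probab.}
{\bf 5}, 119 (2000).
\bibitem{Nualart} D. Nualart, {\it The Malliavin Calculus and Related Topics},
2nd ed. (Springer, 2006).
\bibitem{Subag} E. Subag, {\it Comm. Pure Appl. Math.} {\bf 74}, 1021 (2021).
\bibitem{HS} B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing
mean field spin glasses, arXiv:2110.07847; Algorithmic threshold for
multi-species spherical spin glasses, arXiv:2303.12172.
\bibitem{HStriv} B. Huang and M. Sellke, Strong topological trivialization of
multi-species spherical spin glasses, arXiv:2308.09677.
\bibitem{HSwell} B. Huang and M. Sellke, Strong low degree hardness for stable
local optima in spin glasses, arXiv:2501.06427.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, How
to escape saddle points efficiently, {\it Proc. ICML} (2017).
\bibitem{Sellke} M. Sellke, The threshold energy of low temperature Langevin
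dynamics for pure spherical spin glasses, {\it Comm. Pure Appl. Math.} {\bf 77}
(2024).
\bibitem{Lang} J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, Aging phase
diagram and exact asymptotic energies of mixed spherical spin glasses,
arXiv:2608.20623.
\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet, {\it Probab. Theory
Relat. Fields} {\bf 120}, 1 (2001).
\bibitem{Ioffe} L. B. Ioffe, {\it Phys. Rev. B} {\bf 38}, 5181 (1988).
\end{thebibliography}
\end{document}
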